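# Sharp Tuning Rules for Iteratively Regularized Push-Pull: An Integrality Condition on the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively regularized Push-Pull (IR-Push-Pull) selects an optimal equilibrium of a monotone problem over a directed network. Its stepsize has order $k^{-a}$, its regularization parameter has order $k^{-b}$, and its known guarantee requires $b<a$. We ask whether this requirement is necessary. For Lipschitz local mappings with a monotone sum, we determine the critical slope $\kappa$ of every network: in the triangle $a+b<1$, the worst-case tracking error tends to zero if $b<\kappa a$ and to infinity if $b>\kappa a$. The slope is 1, 2 or 3. It can exceed 1 only if certain explicit numbers, computed from the mixing weights, differ by integers. Every strongly connected digraph carries weights with slope 3. If only the integrality condition for slope 3 fails and the local Jacobians are $\nu$-Hölder, the slope is exactly $\min\{3,(1+\nu)/(1-\nu)\}$.

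## I. Introduction

A monotone game may have many Nash equilibria, and a designer usually prefers some of them. When the data are spread over $m\ge2$ agents, selecting the best equilibrium leads to

$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad F(x)\triangleq\sum_{i=1}^mF_i(x)=0,\tag{1}$$

where $f$ is strongly convex and $F$ is monotone. Qiu, Yousefian and Zhang [1] solve (1) by IR-Push-Pull, which runs gradient tracking on $F+\lambda_k\nabla f$ while $\lambda_k$ decreases to zero. They require the stepsize to vanish faster than $\lambda_k$.

For one agent this requirement has a familiar cause. A forward step along a rotation moves outward, and the regularizer has to compensate. On a network, however, the agents evaluate their mappings at different points, and the values arrive with delays. This raises the following question: *For given mixing weights, exactly how fast may the regularization vanish relative to the stepsize?*

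Two agents already show that the answer is not the centralized one. Give them equal stepsizes and, for a real $\ell>1$, the pulling and pushing matrices

$$\mathbf R=\frac1{3\ell+4}\begin{bmatrix}3\ell+3&1\\3&3\ell+1\end{bmatrix},\qquad \mathbf C=\frac1{3\ell}\begin{bmatrix}3\ell-3&1\\3&3\ell-1\end{bmatrix}.\tag{2}$$

Let the stepsize and regularization have orders $k^{-a}$ and $k^{-b}$, with $a+b<1$. If $\ell$ is an integer, the method converges whenever $b<3a$. If $\ell$ is not an integer, it can diverge whenever $b>a$.

### A. Related work

Iterative regularization of monotone problems goes back to Bakushinskii and Polyak [2]; see also [3, Ch. 12] and [4]. Yousefian [5] combined it with the Push-Pull method of Pu, Shi, Xu and Nedić [6] for bilevel optimization. The closest work is [1], whose Theorem 1 treats (1) under $b<a$, $a+b<1$ and $2a+3b<2$.

The usual way to allow larger steps is to add extrapolation [7] to the algorithm. Regularized extragradient methods are analyzed in [8], [9], and a distributed extrapolation method for monotone games in [10]. Extragradient with two different stepsizes is studied in [11]. The threshold $1/2$ that appears below is the network counterpart of the sharp threshold for the centralized reflection coefficient [12].

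Our proofs adapt two known devices: auxiliary iterates that absorb delayed terms [13], and instances fitted to a trajectory, as with resisting oracles [14].

### B. Research gap and contributions

To our knowledge, no guarantee for IR-Push-Pull on (1) is known for $b>a$, and neither is a necessary condition. We leave the algorithm unchanged and associate two explicit vectors $p,q\in\mathbb R^m$ with the network.

**(i)** For the problem class of [1], we find the critical slope of every network. It is 3 if $p+q=c\mathbf 1$ with $c>1/2$ and all differences $q_i-q_j$ are integers. It is 2 if the same holds with $c=1/2$. Otherwise it is 1.

**(ii)** We determine how much smoothness replaces integrality. If $c>1/2$ but some $q_i-q_j$ is not an integer, the slope for $\nu$-Hölder Jacobians is $\min\{3,(1+\nu)/(1-\nu)\}$. No network has a slope above 3, even for linear mappings.

**(iii)** We construct weights with slope 3 on every strongly connected digraph. They allow every $b<3/4$, whereas the conditions of [1] force $b<2/5$.

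**Outline of the paper.** Section II proves convergence below the critical slope (Theorem 1), and Section III proves divergence above it (Theorem 2). Section IV constructs weights, and Section V concludes.

**Notation.** A bold vector such as $\mathbf x$ stacks $x_1,\dots,x_m\in\mathbb R^n$. Matrices of order $m$ act blockwise, so $u^\top\mathbf x=\sum_iu_ix_i$. Norms are Euclidean or the induced operator norms. We write $\Delta z_k=z_{k+1}-z_k$, and $J$ for the rotation of $\mathbb R^2$ by $\pi/2$. The letter $K$ and the symbol $O(\cdot)$ denote constants and bounds that depend only on the network and on the parameters $L,\nu$ below. The value of $K$ may change between lines.

## II. Convergence below the critical slope

**Assumption 1.** For some $L\ge1$:

(a) $f$ is $\mu$-strongly convex with $\mu=1/L$, and each $\nabla f_i$ is $L$-Lipschitz.

(b) $F$ is monotone and has a zero, and each $F_i$ is $L$-Lipschitz.

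(c) The solution $x^*$ of (1), the initial points $x_{i,0}$, and the vectors $F_i(0)$ and $\nabla f_i(0)$ have norm at most $L$.

Let $\mathcal P_0(L)$ be the set of these instances, in all dimensions. Every instance covered by [1, Theorem 1] belongs to some $\mathcal P_0(L)$. For $0<\nu\le1$, let $\mathcal P_\nu(L)$ be the subset in which each $F_i$ is differentiable and $\|F_i'(x)-F_i'(z)\|\le L\|x-z\|^\nu$.

**Assumption 2.** The matrices $\mathbf R$ and $\mathbf C^\top$ are nonnegative and row-stochastic, with positive diagonals. Their digraphs have spanning trees with a common root. (The digraph of $\mathbf R$ has an edge $j\to i$ when $R_{ij}>0$.)

By [6, Lemmas 1 and 3], there are unique probability vectors $u,v$ with $u^\top\mathbf R=u^\top$ and $\mathbf Cv=v$. Moreover, $\tilde{\mathbf R}=\mathbf R-\mathbf 1u^\top$ and $\tilde{\mathbf C}=\mathbf C-v\mathbf 1^\top$ have spectral radius below 1.

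**Assumption 3 (Update rules).** Agent $i$ uses the stepsize $d_i\gamma_k$, where $\mathbf D=\operatorname{diag}(d_i)\ge0$ is normalized by $u^\top\mathbf Dv=1$. Further,
$$\gamma_k=\gamma(k+\Gamma)^{-a},\qquad\lambda_k=\lambda(k+\Gamma)^{-b},\qquad \gamma,\lambda,a,b>0,\quad a+b<1.$$

These assumptions hold throughout, and we call $(\mathbf R,\mathbf C,\mathbf D)$ the *network*. Put $G_{i,k}=F_i+\lambda_k\nabla f_i$, $G_k=\sum_iG_{i,k}$ and $g_{i,k}=G_{i,k}(x_{i,k})$. IR-Push-Pull is

$$\mathbf x_{k+1}=\mathbf R(\mathbf x_k-\gamma_k\mathbf D\mathbf y_k),\qquad \mathbf y_{k+1}=\mathbf C\mathbf y_k+\Delta\mathbf g_k,\qquad\mathbf y_0=\mathbf g_0.\tag{3}$$

Let $x^*_{\lambda_k}$ be the zero of $G_k$. We study the worst-case tracking error
$$\mathrm{err}_k=\sup_{\mathcal P_\nu(L)}\ \max_i\|x_{i,k}-x^*_{\lambda_k}\|.$$

As in [1], $\Gamma$ is always taken sufficiently large. With $\delta_k=1/(k+\Gamma)$, this makes $\gamma_k$, $\lambda_k$ and $\delta_k/(\gamma_k\lambda_k)$ as small as needed, uniformly in $k$. Note that $|\Delta\gamma_k|\le\delta_k\gamma_k$ and $|\Delta\lambda_k|\le\delta_k\lambda_k$.

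### A. Preliminaries of the convergence analysis

Let $\mathbf Z_R=\sum_{t\ge0}(\mathbf R^t-\mathbf 1u^\top)$ and $\mathbf Z_C=\sum_{t\ge0}(\mathbf C^t-v\mathbf 1^\top)$. They commute with $\mathbf R$ and $\mathbf C$, respectively, and
$$\mathbf Z_R(\mathbf I-\mathbf R)=\mathbf I-\mathbf 1u^\top,\qquad\mathbf Z_C(\mathbf I-\mathbf C)=\mathbf I-v\mathbf 1^\top.$$

**Definition 1.** Set
$$q=\mathbf Z_R\mathbf R\mathbf Dv,\qquad p=\mathbf Z_C^\top\mathbf Du.$$
The network is *$c$-optimistic* if $p+q=c\mathbf 1$. It is *integral* if $q_i-q_j\in\mathbb Z$ for all $i,j$. Its *critical slope* $\kappa$ is given by the following table, with $2/0=\infty$.

| Network | $\kappa$ |
|---|---|
| not $c$-optimistic for any $c\ge\frac12$ | $1$ |
| $\frac12$-optimistic, not integral, and $\nu=0$ | $1$ |
| $\frac12$-optimistic and integral | $2$ |
| $c$-optimistic with $c>\frac12$, not integral | $\min\{3,\frac{1+\nu}{1-\nu}\}$ |
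| $c$-optimistic with $c>\frac12$, integral | $3$ |

For $\nu=0$ the table covers all networks. For $\nu>0$ it omits one borderline case, discussed in Remark 2. The definitions give

$$u^\top q=v^\top p=0,\qquad(\mathbf I-\mathbf R)q=\mathbf R\mathbf Dv-\mathbf 1,\qquad(\mathbf I-\mathbf C^\top)p=\mathbf Du-\mathbf 1.\tag{4}$$

**Lemma 1 (Tikhonov trajectory).** We have $x^*_{\lambda_k}\to x^*$, $\|x^*_{\lambda_k}\|\le K$ and $\|x^*_{\lambda_{k+1}}-x^*_{\lambda_k}\|\le K\delta_k$.

*Proof.* The limit is classical; see [1, Lemma 2] and [3, Ch. 12]. Monotonicity gives $\langle\nabla f(x^*_{\lambda_k}),x^*_{\lambda_k}-x^*\rangle\le0$, so $\mu\|x^*_{\lambda_k}-x^*\|\le\|\nabla f(x^*)\|$. Finally,
$$\mu\lambda_k\|x^*_{\lambda_{k+1}}-x^*_{\lambda_k}\|\le\|G_k(x^*_{\lambda_{k+1}})\|=|\Delta\lambda_k|\,\|\nabla f(x^*_{\lambda_{k+1}})\|.\qquad\blacksquare$$

We next locate the points at which the agents evaluate their mappings. For later use, we allow in (3) any $K$-Lipschitz mappings $G_{i,k}$ such that

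$$\|G_{i,k}(0)\|\le K\iota,\qquad\|G_{i,k+1}(x)-G_{i,k}(x)\|\le K\delta_k(\iota+\|x\|).\tag{5}$$

Here $\iota=1$ for general instances and $\iota=0$ for linear mappings.

Fix $\theta_0<1$ above the spectral radii of $\tilde{\mathbf R}$ and $\tilde{\mathbf C}$. In the norm $\|\mathbf x\|_R=\sum_{t\geq0}\theta_0^{-t}\|\tilde{\mathbf R}^t\mathbf x\|$, the matrix $\tilde{\mathbf R}$ contracts by $\theta_0$. Define $\|\cdot\|_C$ likewise. Both norms are equivalent to $\|\cdot\|$, uniformly in $n$.

**Definition 2.** With a network constant $K_0$ chosen in the next proof, let
$$\bar x_k=u^\top\mathbf x_k,\qquad s_k=\gamma_k\mathbf 1^\top\mathbf y_k=\gamma_k\mathbf 1^\top\mathbf g_k,$$
$$\hat{\mathbf x}_k=\mathbf x_k-\mathbf 1\bar x_k+qs_k,\qquad\tilde{\mathbf y}_k=\mathbf y_k-v\mathbf 1^\top\mathbf y_k,\qquad\omega_k=\|\hat{\mathbf x}_k\|_R+K_0\gamma_k\|\tilde{\mathbf y}_k\|_C,$$
$$\epsilon_k=\delta_k(\iota+\|\bar x_k\|+\omega_k),\qquad\rho_k=\omega_k+\gamma_k\|s_k\|+\epsilon_k.$$

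**Lemma 2 (Evaluation points).** There is a network constant $\theta<1$ such that:

(i) $\Delta\bar x_k=-s_k-\gamma_k\,p^\top\Delta(\mathbf g_k-\tilde{\mathbf y}_k)=-s_k+O(\omega_k)$.

(ii) $\omega_{k+1}\le\theta\omega_k+K\gamma_k\|s_k\|+K\epsilon_k$.

(iii) For each fixed integer $l\ge0$, $\ x_{i,k+l}=\bar x_k-(q_i+l)s_k+O(\rho_k)$.

*Proof.* (i) From (3),
$$\tilde{\mathbf y}_{k+1}=\tilde{\mathbf C}\tilde{\mathbf y}_k+(\mathbf I-v\mathbf 1^\top)\Delta\mathbf g_k.$$
Multiplication by $\mathbf Z_C$ gives
$$\tilde{\mathbf y}_k=\mathbf Z_C\Delta(\mathbf g_k-\tilde{\mathbf y}_k).\tag{6}$$
Both claims now follow from $\Delta\bar x_k=-s_k-\gamma_ku^\top\mathbf D\tilde{\mathbf y}_k$.

(ii) We have $\|s_k\|\le K\gamma_k(\iota+\|\mathbf x_k\|)$ and $\|\mathbf x_k\|\le K(\|\bar x_k\|+\|s_k\|+\omega_k)$. Hence
$$\delta_k(\|\mathbf x_k\|+\|\mathbf g_k\|+\gamma_k\|\mathbf y_k\|)=O(\epsilon_k).\tag{7}$$
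By (3), $\Delta\mathbf x_k=O(\|s_k\|+\omega_k)$. Therefore
$$\Delta\mathbf g_k=O(\|s_k\|+\omega_k+\epsilon_k),\qquad\Delta s_k=O(\gamma_k\|s_k\|+\gamma_k\omega_k+\epsilon_k).$$
Since $\tilde{\mathbf R}(q+\mathbf Dv)=q$, we also have
$$\hat{\mathbf x}_{k+1}=\tilde{\mathbf R}(\hat{\mathbf x}_k-\gamma_k\mathbf D\tilde{\mathbf y}_k)+q\Delta s_k.$$
Choose $K_0>0$ so that $\|\tilde{\mathbf R}\mathbf D\mathbf y\|_R\le\frac{1-\theta_0}2K_0\|\mathbf y\|_C$ for all $\mathbf y$. The recursions for $\hat{\mathbf x}_k$ and $\tilde{\mathbf y}_k$ then give
$$\omega_{k+1}\le\left(\tfrac{1+\theta_0}2+K\gamma_k\right)\omega_k+K\gamma_k\|s_k\|+K\epsilon_k.$$

(iii) The case $l=0$ is the definition of $\hat{\mathbf x}_k$. The estimates above give $\bar x_{k+1}=\bar x_k-s_k+O(\rho_k)$, $s_{k+1}=s_k+O(\rho_k)$ and $\rho_{k+1}=O(\rho_k)$. Induction on $l$ completes the proof. ∎

Thus the agents follow nearly the same path, with agent $i$ running $q_i$ steps ahead of the average. In an integral network they also visit nearly the same points of that path. Below we write $\theta_1=(1+\theta)/2$.

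**Lemma 3 (One extragradient step).** Fix $c\ge0$ and let $T_k(\xi)=\xi-\gamma_kG_k(\xi-c\gamma_kG_k(\xi))$. Put $r=\|\xi-x^*_{\lambda_k}\|$ and $t=\gamma_k\|G_k(\xi)\|$. Then $t\le K\gamma_kr$ and, with $0/0=0$,
$$\|T_k(\xi)-x^*_{\lambda_k}\|\le\left(1-\tfrac\mu2\gamma_k\lambda_k\right)r-\left(c-\tfrac12\right)\frac{t^2}r+K\gamma_k^2t.$$

*Proof.* The first bound is Lipschitz continuity. Let $z=\xi-c\gamma_kG_k(\xi)$. Then $\gamma_kG_k(z)=\gamma_kG_k(\xi)+O(\gamma_kt)$ and $\|z-x^*_{\lambda_k}\|^2\ge r^2/2$. The square of the left side equals
$$r^2-2\gamma_k\langle G_k(z),z-x^*_{\lambda_k}\rangle-2c\gamma_k^2\langle G_k(z),G_k(\xi)\rangle+\gamma_k^2\|G_k(z)\|^2.$$
By strong monotonicity this is at most $r^2-\mu\gamma_k\lambda_kr^2-(2c-1)t^2+K\gamma_kt^2$. Now use $\sqrt{r^2+h}\le r+h/(2r)$. ∎

### B. Convergence and rate analysis

**Proposition 1.** Let the network be $c$-optimistic and the instance lie in $\mathcal P_\nu(L)$. Put $\pi_k=0$ if the network is integral, and $\pi_k=\|s_k\|^{1+\nu}+\lambda_k\|s_k\|$ otherwise. There are points $\xi_k=\bar x_k+O(\|s_k\|+\rho_k)$ such that
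$$\xi_{k+1}=T_k(\xi_k)+O(\gamma_k\rho_k+\gamma_k\pi_k+\epsilon_k).$$

*Proof.* Let agent $o$ minimize $q_i$. Put $\tau_i=q_i-q_o$, $z_k=x_{o,k}$ and $h_{i,k}=G_{i,k}(z_k)$. Define
$$w_{i,k}=\begin{cases}\sum_{l=0}^{\tau_i-1}h_{i,k+l}&\text{if the network is integral,}\\ \tau_ih_{i,k}&\text{otherwise.}\end{cases}$$
We claim that
$$g_{i,k}=h_{i,k}+\Delta w_{i,k}+O(\rho_k+\pi_k).\tag{8}$$

In the integral case, $h_{i,k}+\Delta w_{i,k}=G_{i,k+\tau_i}(z_{k+\tau_i})$. Lemma 2(iii) gives $z_{k+\tau_i}=x_{i,k}+O(\rho_k)$, so (8) follows from Lipschitz continuity and (5).

In the other case, Lemma 2(iii) and (5) show that $g_{i,k}-h_{i,k}-\Delta w_{i,k}$ equals
$$G_{i,k}(z_k-\tau_is_k)-G_{i,k}(z_k)-\tau_i\left[G_{i,k}(z_k-s_k)-G_{i,k}(z_k)\right]+O(\rho_k).$$
The contribution of $F_i$ is $O(\|s_k\|^{1+\nu})$, by Taylor's formula if $\nu>0$ and by Lipschitz continuity if $\nu=0$. That of $\lambda_k\nabla f_i$ is $O(\lambda_k\|s_k\|)$. This proves (8).

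Now set
$$\xi_k=\bar x_k+\gamma_kp^\top(\mathbf g_k-\tilde{\mathbf y}_k)+\gamma_k\sum_iw_{i,k}.$$
By (7), the change of $\gamma_k$ contributes $O(\epsilon_k)$ to $\Delta\xi_k$. Lemma 2(i) and (8) therefore give
$$\Delta\xi_k=-\gamma_kG_k(z_k)+O(\gamma_k\rho_k+\gamma_k\pi_k+\epsilon_k).\tag{9}$$

By Lemma 2(iii), the following hold up to $O(\rho_k)$:
$$\gamma_kg_{i,k}=\gamma_kh_{i,k},\quad\gamma_kw_{i,k}=\gamma_k\tau_ih_{i,k},\quad s_k=\gamma_kG_k(z_k),\quad\bar x_k=z_k+q_os_k.$$
Since $q_o+p_i+\tau_i=c$ for every $i$, we obtain
$$\xi_k=z_k+c\gamma_kG_k(z_k)+O(\rho_k).$$
In particular $\xi_k-z_k=O(\|s_k\|+\rho_k)$, so $\gamma_kG_k(z_k)=\gamma_kG_k(\xi_k)+O(\rho_k)$. Hence $z_k=\xi_k-c\gamma_kG_k(\xi_k)+O(\rho_k)$. Substitution in (9) completes the proof. ∎

**Theorem 1 (Convergence statements).** Let $b<\kappa a$. For every $L$ and all sufficiently large $\Gamma$, the following hold.

(i) [Tracking error] There is $\mathscr B<\infty$ with $\mathrm{err}_k\le\mathscr B(k+\Gamma)^{-(1-a-b)}$ for all $k$.

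(ii) [Optimal equilibrium] For every instance in $\mathcal P_\nu(L)$ and every $i$, we have $x_{i,k}\to x^*$.

*Proof.* Bounded $\nu$-Hölder Jacobians with $\nu>1/2$ are also $\frac12$-Hölder, so we may assume $\nu\le1/2$. If $\kappa>1$, take $\xi_k$ from Proposition 1. If $\kappa=1$, take $\xi_k=\bar x_k$. Put $r_k=\|\xi_k-x^*_{\lambda_k}\|$ and $t_k=\gamma_k\|G_k(\xi_k)\|$.

*Step 1: Auxiliary errors.* In both cases $x_{i,k}-\xi_k=O(\|s_k\|+\rho_k)$. Thus $\|s_k\|\le2t_k+K\gamma_k\rho_k$ and $\|\bar x_k\|\le K(1+r_k+\rho_k)$. Insert these bounds in Definition 2 and Lemma 2(ii), and absorb the small multiples of $\rho_k$ and $\omega_k$. This gives
$$\begin{gathered}\rho_k\le K[\omega_k+\gamma_kt_k+\delta_k(1+r_k)],\qquad\epsilon_k\le K\delta_k(1+r_k+\omega_k),\\ \omega_{k+1}\le\theta_1\omega_k+K\gamma_kt_k+K\delta_k(1+r_k).\end{gathered}\tag{10}$$
We will find $V_k\ge r_k$, with $V_0\le K$, such that
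$$V_{k+1}\le\left(1-\tfrac\mu4\gamma_k\lambda_k\right)V_k+K\delta_k.\tag{11}$$

*Step 2: The case $\kappa=1$.* Lemma 2(i) gives $\bar x_{k+1}=\bar x_k-\gamma_kG_k(\bar x_k)+O(\rho_k)$. By Lemma 1, Lemma 3 with $c=0$, and (10),
$$r_{k+1}\le\left(1-\tfrac\mu2\gamma_k\lambda_k+K\gamma_k^2\right)r_k+K\omega_k+K\delta_k(1+r_k).$$
Since $b<a$, the ratio $\gamma_k/\lambda_k$ is uniformly small. Hence (11) holds for $V_k=r_k+K_1\omega_k$ with a large constant $K_1$.

*Step 3: The case $\kappa>1$.* Let $V_k=r_k+K_1\gamma_k\omega_k$ with $K_1\ge1$. Let $\bar V\ge1$ bound $V_0$ over the class, and suppose inductively that $V_k\le\bar V$. Then $\gamma_k\rho_k\le K\bar V$, so $(\gamma_k\rho_k)^{1+\nu}\le\rho_k$ for large $\Gamma$. Consequently
$$\pi_k\le K(t_k^{1+\nu}+\gamma_k\lambda_kr_k+\rho_k),$$
with $K$ independent of $K_1$ and $\bar V$.

Combine Proposition 1, Lemmas 1 and 3, and (10). Choose $K_1$ so that the decrease of $K_1\gamma_k\omega_k$ is at least twice the term $K\gamma_k\omega_k$ in the bound for $r_{k+1}$. We obtain
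$$V_{k+1}\le\left(1-\tfrac\mu3\gamma_k\lambda_k\right)V_k+\mathcal E_k+K\delta_k,$$
$$\mathcal E_k=-\left(c-\tfrac12\right)\frac{t_k^2}{r_k}+K\gamma_k^2t_k+K\gamma_kt_k^{1+\nu}.\tag{12}$$
The last term of (12) is absent for integral networks.

If $c=1/2$, the network is integral, and $t_k\le K\gamma_kr_k$ gives $\mathcal E_k\le K\gamma_k^3r_k$. If $c>1/2$, split the negative term into two halves and maximize over $t_k$. This gives
$$\mathcal E_k\le K\gamma_k^4r_k+K\gamma_k^{2/(1-\nu)}r_k^{(1+\nu)/(1-\nu)},$$
again without the last term for integral networks.

Since $r_k\le\bar V$, in every case $\mathcal E_k$ is at most a constant times $\gamma_k^{1+\kappa}r_k$. The ratio $\gamma_k^\kappa/\lambda_k$ is uniformly small, so (11) follows. It implies $V_{k+1}\le\bar V$, which closes the induction.

*Step 4: The rate.* The sequence $e_k=\delta_k/(\gamma_k\lambda_k)$ satisfies $e_{k+1}\ge(1-\frac\mu8\gamma_k\lambda_k)e_k$. Induction in (11) gives $V_k\le\max\{V_0/e_0,\,8K/\mu\}\,e_k$. By (10), $\omega_k$ and $\rho_k$ are also bounded by multiples of $e_k$, uniformly over the class. Since $x_{i,k}-\xi_k=O(t_k+\rho_k)$, part (i) follows. Lemma 1 gives (ii). ∎

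**Remark 1.** The exponent $b$ sets the speed at which $x^*_{\lambda_k}$ approaches $x^*$. For a given $b$, the condition $a>b$ keeps the tracking exponent $1-a-b$ below $1-2b$. Slope 3 allows it to approach $1-4b/3$.

## III. Divergence above the critical slope

In this section $n=2$, $f_i(x)=\|x\|^2/(2m)$ and $F=\beta J$ for some $\beta\in(0,1]$. Thus $x^*_{\lambda_k}=x^*=0$. The constants depend only on the network.

**Lemma 4 (Linear runs).** Let the $G_{i,k}$ be linear, $K$-Lipschitz, and satisfy (5) with $\iota=0$. Suppose $\|\sum_iG_{i,k}\|\le\beta_k\le K$, where $\beta_{k+1}\ge(1-\delta_k)\beta_k$. If $\|\bar x_0\|=1$ and $\omega_0=O(\gamma_0)$, then $\bar x_k\ne0$ for all $k$, and
$$\|s_k\|\le K\gamma_k(\beta_k\|\bar x_k\|+\omega_k),\qquad\frac{\omega_k}{\|\bar x_k\|}\le\omega_0\theta_1^k+K(\gamma_k^2\beta_k+\delta_k).$$

*Proof.* The first bound follows from $s_k=\gamma_k\sum_iG_{i,k}\bar x_k+O(\gamma_k\|s_k\|+\gamma_k\omega_k)$.

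Let $e_k=\omega_k/\|\bar x_k\|$ and fix a small constant $\varepsilon$. While $e_k\le\varepsilon$, Lemma 2(i) gives $\|\bar x_{k+1}\|\ge(1-K\gamma_k-K\varepsilon)\|\bar x_k\|$. Lemma 2(ii) then gives
$$e_{k+1}\le\theta_1e_k+K(\gamma_k^2\beta_k+\delta_k)\le\varepsilon.$$
So this recursion holds for all $k$. Consecutive forcing terms have ratio at least $(1-\delta_0)^3>(1+\theta_1)/2$. Summing a geometric series proves the second bound. ∎

### A. Networks that are not integral

If $q_1-q_2\notin\mathbb Z$, agents 1 and 2 interleave along the path. We give agent 1 an outward push and subtract the same mapping from $F_2$, at points that agent 2 never visits. The sum stays monotone, but the algorithm sees only the push.

**Proposition 2.** Let the network not be integral. Let $0\le\nu<1$ and $b>\frac{1+\nu}{1-\nu}a$. There is $L$, depending only on the network, such that for every sufficiently large $\Gamma$ some instance in $\mathcal P_\nu(L)$, with $C^\infty$ mappings, has $\|\bar x_k\|\to\infty$.

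*Proof.* Relabel the agents so that $q_1-q_2\notin\mathbb Z$. Identify $\mathbb R^2$ with $\mathbb C$ and $J$ with the imaginary unit. Put
$$\beta=\gamma_0^{\nu/(1-\nu)},\qquad\alpha_k=\beta\gamma_k.$$
For large $\Gamma$, the hypothesis gives $\lambda_k/\gamma_k\le\lambda_0/\gamma_0\le\beta^2$. Hence
$$\lambda_k/\beta\le\alpha_k,\qquad\delta_k\le\gamma_k\lambda_k\le\alpha_k^2.\tag{13}$$
Let $M\ge1$ be a network constant, fixed below. We take $\Gamma$ so large that $M\alpha_0$ is small. Implied constants do not depend on $M$.

*Step 1: An expanding auxiliary run.* Run (3) with $\alpha_k$ in place of $\gamma_k$, starting from $x_{i,0}=1-Jq_i\alpha_0$. Let the mapping of agent $i$ be multiplication by
$$A_{i,k}=Jv_i+\frac{\lambda_k}{m\beta}-M\alpha_k\mathbb 1_{\{i=1\}}.$$
Then $g_{i,0}=Jv_i+O(M\alpha_0)$, so $\omega_0=O(M\alpha_0^2)$. Apply Lemma 4 with $\beta_k=3$, and use (13). With $\theta_2=(1+\theta_1)/2$, we get
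$$\omega_k\le K\alpha_k^2(1+M\theta_2^k)|\bar x_k|.$$
In particular $x_{i,k}=\bar x_k(1+O(\alpha_k))$, and therefore $s_k=\bar x_k(J\alpha_k-M\alpha_k^2+O(\alpha_k^2))$. Lemma 2(i) and Definition 2 give
$$\begin{aligned}\log(\bar x_{k+1}/\bar x_k)&=-J\alpha_k+(M+O(1))\alpha_k^2+O(M\alpha_k^2\theta_2^k),\\ \log(x_{i,k}/\bar x_k)&=-Jq_i\alpha_k+O(M\alpha_k^2).\end{aligned}\tag{14}$$
Fix $M$ so that the factor $M+O(1)$ has real part at least 2. By (13),
$$\log|\bar x_k|\ge2\sum_{t<k}\delta_t-1\ge2\log\frac{k+\Gamma}\Gamma-1.$$
Thus $|\bar x_k|\to\infty$ and $\alpha_k|x_{1,k}|\ge\alpha_0/K$.

*Step 2: Separation.* Take distinct pairs $(i,k)$ and $(j,k')$, with $i,j\in\{1,2\}$ and $N=k'-k\ge0$. Put $\Sigma_1=\sum_{t=k}^{k'-1}\alpha_t$ and $\Sigma_2=\sum_{t=k}^{k'-1}\alpha_t^2$. By (14), $x_{j,k'}/x_{i,k}=e^\Lambda$, where
$$\Lambda=-J(\Sigma_1+q_j\alpha_{k'}-q_i\alpha_k)+(M+O(1))\Sigma_2+O(M\alpha_k^2).$$
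Because $q_1-q_2\notin\mathbb Z$, there is a network constant $\eta\in(0,1]$ with $|N+q_j-q_i|\ge\eta(N+1)$ for all such pairs. By (13), $\alpha_t=\alpha_k(1+O(\alpha_k))$ for $0\le t-k\le1/\alpha_k$.

If $N\le1/\alpha_k$, then
$$\operatorname{Im}\Lambda=-\alpha_k(N+q_j-q_i)+O((N+M)\alpha_k^2),$$
so $\eta\alpha_k/2\le|\operatorname{Im}\Lambda|\le2$. If $N>1/\alpha_k$, then $\Sigma_2\ge\alpha_k/2$, so $\operatorname{Re}\Lambda\ge\alpha_k/2$.

In both cases $\Lambda$ has distance at least $\eta\alpha_k/2$ from $2\pi J\mathbb Z$. Hence, for a network constant $\eta'\in(0,1]$,
$$|x_{j,k'}-x_{i,k}|\ge\eta'\alpha_k\max\{|x_{i,k}|,|x_{j,k'}|\}.$$
The discs with centers $x_{1,k}$ and radii $\varrho_k=\eta'\alpha_k|x_{1,k}|/3$ are therefore pairwise disjoint. They contain neither the origin nor any point $x_{2,k'}$.

*Step 3: A monotone instance with the same run.* Fix a $C^\infty$ function $\psi$ supported in the unit disc, with $\psi(0)=1$. Define the locally finite sum
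$$W(x)=-M\beta\sum_{k\ge0}\alpha_kx_{1,k}\,\psi\left(\frac{x-x_{1,k}}{\varrho_k}\right).$$
The supports are disjoint, so $\|W'\|\le KM\beta$. For $\nu>0$, the Hölder seminorm of $W'$ is at most twice the supremum of those of its summands. It is thus at most
$$KM\beta\sup_k\varrho_k^{-\nu}\le KM\beta\alpha_0^{-\nu}=KM.$$
Set
$$F_1=\beta v_1J+W,\qquad F_2=\beta v_2J-W,\qquad F_i=\beta v_iJ\quad(i\ge3).$$
Their sum is $\beta J$, and the instance lies in $\mathcal P_\nu(L)$ with $L=KM$.

At every auxiliary evaluation point, $G_{i,k}(x_{i,k})=\beta A_{i,k}x_{i,k}$. By induction, IR-Push-Pull on this instance produces the auxiliary $\mathbf x_k$ and $\beta$ times the auxiliary $\mathbf y_k$. It therefore diverges. ∎

### B. Linear obstructions

The remaining bounds use linear mappings. Define
$$\mathbf N=\mathbf Z_R\mathbf R\mathbf D-qu^\top\mathbf D,\qquad\mathbf E=\mathbf N\mathbf Z_C.$$
Then $\mathbf Nv=0$, $\mathbf Ev=0$ and $u^\top\mathbf E=0$. The matrix $\mathbf E$ governs a third-order effect of the differences between agents. The next lemma shows that this effect cannot be tuned away, which is why the slope stops at 3.

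**Lemma 5.** Let the network be $c$-optimistic with $c\ne0$. There are $2\times2$ matrices $A_i^0$ such that $\sum_iA_i^0=0$ and $\sum_{i,j}E_{ij}A_i^0A_j^0=J$.

*Proof.* We first show that the bilinear form $\mathbf E$ does not vanish on $\mathbf 1^\perp$. Suppose it does. Since $u^\top\mathbf E=0$ and $\mathbf Ev=0$, we get $\mathbf E=0$, and hence $\mathbf N=\mathbf E(\mathbf I-\mathbf C)=0$.

By (4), the identity $(\mathbf I-\mathbf R)\mathbf N=0$ reads $\mathbf R\mathbf D=wu^\top\mathbf D$, where $w=\mathbf R\mathbf Dv$. Thus $R_{ij}=w_iu_j$ for all $j$ in $S=\{j:d_j>0\}$. If $S$ contained every agent, then $w=\mathbf 1$, $q=0$ and $c=v^\top p=0$. So some agent lies outside $S$.

Put $\bar q=(1+\sum_{j\in S}u_jq_j)/\sum_{j\in S}u_j$. By (4),
$$q_i+1=\sum_{j\notin S}R_{ij}q_j+\bar q\sum_{j\in S}R_{ij}\qquad\text{for all }i.\tag{15}$$
Applying (15) to a maximizer of $q$ outside $S$ shows that $\bar q>q_j$ for all $j\notin S$.

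Let $o$ minimize $q$ outside $S$. For $i\in S$, (15) and $R_{ii}>0$ give $q_i>q_o-1$. This inequality also holds for $i\notin S$. However, $p=c\mathbf 1-q$, $d_o=0$ and (4) give $\sum_iC_{io}q_i=q_o-1$. The left side is a convex combination of the $q_i$, which is a contradiction.

Two cases remain. If $z^\top\mathbf Ez=\pm1$ for some $z\perp\mathbf 1$, let $A_i^0$ be $z_i$ times the rotation by $\pm\pi/4$. Otherwise the form is alternating on $\mathbf 1^\perp$, and there are $z,z'\perp\mathbf 1$ with $z^\top\mathbf Ez'=1$. Take
$$A_i^0=z_iP+z_i'Q,\qquad P=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$
The double sum is then $PQ-QP=J$. ∎

**Proposition 3.** Let $\kappa_0=3$ if the network is $c$-optimistic with $c>1/2$, let $\kappa_0=2$ if it is $\frac12$-optimistic, and let $\kappa_0=1$ otherwise. Suppose $b>\kappa_0a$. There is $L$, depending only on the network, such that for all sufficiently large $\Gamma$ the supremum of $\|\bar x_T\|$ over linear instances in $\mathcal P_0(L)$ tends to infinity with $T$. If $\kappa_0<3$, one instance suffices.

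*Proof.* Take $F_i(x)=A_ix$, where
$$\|A_i\|\le K,\qquad\sum_iA_i=\beta J,\qquad\sum_i(p_i+q_i)A_i=c\beta J.$$
The matrices are chosen below. Start all agents at the same unit vector. Then Lemma 4 applies with $\beta_k=\beta+\lambda_k$, and $\epsilon_k=O(\gamma_k\lambda_k\|\bar x_k\|)$.

Multiply $\Delta\mathbf x_k=-(\mathbf I-\mathbf R)\mathbf x_k-\gamma_k\mathbf R\mathbf D\mathbf y_k$ by $\mathbf Z_R$ to get
$$\mathbf x_k-\mathbf 1\bar x_k=q\Delta\bar x_k-\mathbf Z_R\Delta\mathbf x_k-\gamma_k\mathbf N\tilde{\mathbf y}_k.$$
By (6) and (7), the right side is $\Delta\boldsymbol\chi_k+O(\epsilon_k)$, where
$$\boldsymbol\chi_k=q\bar x_k-\mathbf Z_R\mathbf x_k-\gamma_k\mathbf E(\mathbf g_k-\tilde{\mathbf y}_k).$$
Define
$$\zeta_k=\bar x_k+\gamma_kp^\top(\mathbf g_k-\tilde{\mathbf y}_k)+\gamma_k\sum_iA_i\chi_{i,k}.$$
Lemma 2(i) gives
$$\Delta\zeta_k=-\gamma_k\beta J\bar x_k+O(\gamma_k\lambda_k\|\bar x_k\|).$$

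Put $B=\sum_{i,j}E_{ij}A_iA_j$. Since $\mathbf Z_R\mathbf 1=0$ and $x_{i,k}-\bar x_k=O(\|s_k\|+\omega_k)$,
$$\zeta_k=(I+c\gamma_k\beta J-\gamma_k^2B)\bar x_k+O(\omega_k+\gamma_k\|s_k\|+\gamma_k\lambda_k\|\bar x_k\|).$$
By Lemma 4, this remainder is $O(\gamma_0\theta_1^k+\gamma_k^2\beta+\gamma_k\lambda_k)\|\bar x_k\|$. In particular $\|\zeta_k\|/\|\bar x_k\|$ is uniformly close to 1. Using $\langle J\bar x_k,\bar x_k\rangle=0$, we obtain
$$\begin{aligned}\Delta\|\zeta_k\|^2={}&(1-2c)\gamma_k^2\beta^2\|\bar x_k\|^2+2\gamma_k^3\beta\langle J\bar x_k,B\bar x_k\rangle\\&+O(\gamma_k^3\beta^2+\gamma_0^2\theta_1^k+\gamma_k\lambda_k)\|\bar x_k\|^2.\end{aligned}\tag{16}$$

We now choose the instance so that, for $k<T$, the two main terms and the error $O(\gamma_k^3\beta^2)\|\bar x_k\|^2$ together are at least $\phi_k\|\bar x_k\|^2$.

- If $\kappa_0=1$, there is $z\in\mathbb R^m$ with $\mathbf 1^\top z=1$ and $c:=(p+q)^\top z<1/2$. Take $A_i=z_iJ$ and $\beta=1$. Then $\phi_k=(\frac12-c)\gamma_k^2$ works.
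- If $\kappa_0=2$, take $A_i=A_i^0+\beta J/m$, with $A_i^0$ from Lemma 5. Then $B=J+O(\beta)$. For a small constant $\beta$, the choice $\phi_k=\beta\gamma_k^3$ works.
- If $\kappa_0=3$, take the same $A_i$ with $\beta=\gamma_T/(4c)$. For $k<T$ we have $(2c-1)\gamma_k^2\beta^2\le\frac12\beta\gamma_k^3$, so again $\phi_k=\beta\gamma_k^3$ works.

In every case $\phi_k\ge\gamma_T^{1+\kappa_0}/K$, and (16) gives
$$\|\zeta_{k+1}\|^2\ge\left(1+\tfrac12\phi_k-K\gamma_0^2\theta_1^k-K\gamma_k\lambda_k\right)\|\zeta_k\|^2.$$
Taking logarithms and summing,
$$\log\|\zeta_T\|^2\ge\frac{T\gamma_T^{1+\kappa_0}}K-K\sum_{k<T}\gamma_k\lambda_k-K.$$
The first term has order $T^{1-a-\kappa_0a}$, and the sum has order $T^{1-a-b}$. Since $b>\kappa_0a$ and $a+b<1$, the right side tends to infinity. ∎

**Theorem 2 (Divergence statements).** Let $b>\kappa a$. There is $L$, depending only on the network, such that the following hold for all sufficiently large $\Gamma$.

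(i) [Worst-case error] $\mathrm{err}_k\to\infty$, already over instances with $n=2$.

(ii) [One divergent instance] If $\kappa<3$, a single instance in $\mathcal P_\nu(L)$ with $n=2$ has $\|\bar x_k\|\to\infty$.

*Proof.* Linear instances belong to $\mathcal P_\nu(L)$ for every $\nu$, and $\|\bar x_k\|\le\max_i\|x_{i,k}\|$. If $\kappa=\kappa_0$, apply Proposition 3. Otherwise, Definition 1 shows that the network is not integral and $\kappa=(1+\nu)/(1-\nu)$, so Proposition 2 applies. ∎

**Remark 2.** The theorems leave three points open.

(a) They do not treat the line $b=\kappa a$.

(b) For $\kappa_0=3$, the instance in Proposition 3 depends on the horizon. Slope 3 is thus sharp for guarantees that are uniform over the class, such as the tracking bound of [1]. We do not claim that a fixed instance diverges.

(c) For a $\frac12$-optimistic network that is not integral, (12) gives convergence when $b<(1+\nu)a$. Propositions 2 and 3 give divergence when $b>\min\{2,\frac{1+\nu}{1-\nu}\}a$. These bounds agree for $\nu=0$ and $\nu=1$, but not in between.

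## IV. Examples and design of the weights

**Balanced weights.** If $u=v$, then $u^\top(p+q)=0$ by (4). Hence $\kappa=1$ for every $\mathbf D$ and every $\nu$. This covers doubly stochastic weights and the choice $\mathbf C=\mathbf R^\top$. Without noise, the IR-DSGT method of [1] is (3) with doubly stochastic weights. It can therefore diverge whenever $b>a$ and $a+b<1$.

**Two agents.** For (2) with equal stepsizes, $u=(\frac34,\frac14)$, $v=(\frac14,\frac34)$ and $\mathbf D=\frac83\mathbf I$. Also
$$\mathbf Z_R\mathbf R=\tfrac{3\ell}4(\mathbf I-\mathbf 1u^\top),\qquad\mathbf Z_C=\tfrac{3\ell}4(\mathbf I-v\mathbf 1^\top).$$
So $q=\frac\ell4(-1,3)$ and $p=\frac\ell4(3,-1)$. The network is $\frac\ell2$-optimistic and $q_2-q_1=\ell$, which proves the claims in the introduction.

**Proposition 4.** Let $\mathcal G$ be a strongly connected digraph and let $c>0$. There is an integral $c$-optimistic network with all $d_i>0$, whose positive off-diagonal weights correspond exactly to the edges of $\mathcal G$. There is also such a network that is not integral.

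*Proof.* Take any row-stochastic $\mathbf R^0$ with these edges, let $u^0$ be its stationary vector, and put $\mathbf L=\operatorname{diag}(u^0)(\mathbf I-\mathbf R^0)$. Then $\mathbf L\mathbf 1=\mathbf L^\top\mathbf 1=0$ and $L_{11}>0$.

For real $\ell\ge1$, let $z=\ell(\mathrm e_1-\mathbf 1/m)$, where $\mathrm e_1$ is the first unit vector. For $0<\varepsilon\le\varepsilon_0/\ell$, set
$$\mathbf R=\mathbf I-\varepsilon\mathbf L,\qquad w=\mathbf 1+\varepsilon\mathbf R^{-1}\mathbf Lz,\qquad v=\tfrac1m(w+\varepsilon\mathbf L^\top z),$$
$$\mathbf C=\mathbf I-\varepsilon\mathbf L\operatorname{diag}(mv)^{-1},\qquad d_i=w_i/v_i.$$
If $\varepsilon_0$ is small, independently of $\ell$, then $w$ and $mv$ are close to $\mathbf 1$ and Assumption 2 holds. We have $u=\mathbf 1/m$, $\mathbf Cv=v$ and $\mathbf 1^\top v=u^\top\mathbf Dv=1$. Moreover,
$$\mathbf R\mathbf Dv-\mathbf 1=(\mathbf I-\mathbf R)z,\qquad\mathbf Du-\mathbf 1=-(\mathbf I-\mathbf C^\top)z.$$
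Multiplying by $\mathbf Z_R$ and $\mathbf Z_C^\top$, respectively, gives $q=z$ and $p=(v^\top z)\mathbf 1-z$. The network is therefore optimistic with constant
$$v^\top z=\frac{2\varepsilon\ell^2}m\,(L_{11}+O(\varepsilon)).$$
This is continuous in $\varepsilon$, tends to 0 as $\varepsilon\to0$, and has order $\ell$ at $\varepsilon=\varepsilon_0/\ell$. It takes the value $c$ for every sufficiently large $\ell$. The network is integral exactly when $\ell$ is an integer. ∎

## V. Concluding remarks

The critical slope of IR-Push-Pull is determined by the weights and stepsize ratios, and every strongly connected digraph supports slopes 1, 2 and 3. For merely Lipschitz mappings, a slope above 1 requires the agents to evaluate at nearly the same points after integer delays. Jacobians that are $\frac12$-Hölder remove this requirement for slope 3, and no smaller Hölder exponent does.

The favorable networks satisfy exact equalities, our construction uses global knowledge of the graph, and we have not estimated the required size of $\Gamma$. Natural next steps are the stochastic setting and the subclass of games in which each $F_i$ acts on a single block of coordinates, where the slopes may be larger.
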